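\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Env}{\operatorname{Env}}
\newcommand{\bias}{\mathtt{bias}}
\newcommand{\variance}{\mathtt{variance}}

\title{The Price of Anytime Training:\\ All Loss Curves Attainable by One Schedule with Weight Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

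\begin{document}
\maketitle

\begin{abstract}
A training run with no fixed end should be competitive, at every checkpoint, with a run tuned for that checkpoint. For linear regression with capacity exponent $a$ and source exponent $b$, Meterez et al.\ showed that polynomial learning-rate decay with weight averaging achieves this up to logarithms when $a<b\le 2a$, and asked whether the logarithm can be removed. We characterize, up to constants, all loss curves that one stable schedule with weight averaging can attain, for power-law spectra and arbitrary minimizers. For $b<2a$ no logarithm is needed. For $b\ge 2a$, a rate $r_N$ is attainable if and only if $\sum_N N^{-2}r_N^{-2a/(2a-1)}<\infty$. A logarithmic loss is therefore unavoidable at $b=2a$, and the loss is polynomial beyond. We also find the price when the horizon is known to lie in an interval, and show that unbounded steps and signed merging weights do not restore the optimal rate. Weight decay does: one run with weight decay of order $1/t$ and $\lfloor b/(2a)\rfloor+1$ moving averages attains $N^{-(1-1/b)}$ at all times, with no logarithm, for every $b\ge a$.
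\end{abstract}

\section{Introduction}

Most learning-rate schedules for pretraining are built around a token budget. Tuning a separate run for each budget produces an \emph{envelope} of losses, and an anytime method tries to follow this envelope with a single run. Meterez et al.~\cite{meterez} found that simple schedules with weight averaging come close to doing so for language models. Their theoretical support concerns Gaussian linear regression with power-law exponents $1<a<b\le 2a$. There, tail-averaged SGD with $\eta_t\propto t^{-(1-a/b)}$ has excess risk $N^{-(1-1/b)}$ up to logarithmic factors. They pose the removal of the logarithm as an open problem. Their range ends at $b=2a$, the exponent that corresponds to the $1/\sqrt t$ schedule of their experiments.

We show that both restrictions come from one obstruction. Step $t$ injects noise with covariance at least $\eta_t^2\sigma^2\HH$, where $\HH$ is the data covariance. To the rest of the run, this noise looks like a displacement of the minimizer with source exponent $2a$ and energy proportional to $\sum_t\eta_t^2$. A run cannot meet early deadlines without making this sum grow, and it must undo the displacement to meet later ones. Our main theorem determines this trade-off up to constants.

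\paragraph{Contributions.} Theorem~\ref{thm:tail} replaces the main bound of~\cite{meterez} by upper and lower bounds that hide no logarithms and apply to a larger class of schedules. Theorem~\ref{thm:curves}, our main result, gives a necessary and sufficient condition for a loss curve to be attainable by any stable schedule with any averaging rule. It resolves the open problem: the logarithm can be removed for $b<2a$ and cannot be removed at $b=2a$ (Corollaries~\ref{cor:poly} and~\ref{cor:anytime}). It also gives the price of knowing the horizon only within a factor $L$ (Corollary~\ref{cor:range}). Theorem~\ref{thm:signed} extends the impossibility to all real step sizes and all real merging weights. Finally, Theorem~\ref{thm:wd} adds weight decay to the schedule of~\cite{meterez} and obtains their rate, without logarithms, for all $b\ge a$. Table~\ref{tab:rates} places these results next to earlier ones.

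\section{Related Work}

\paragraph{Averaged SGD for least squares.} Iterate averaging~\cite{polyak} has sharp constant-step analyses in finite and infinite dimension~\cite{jain,zou}. Zhao, Li and Gu~\cite{zhao} recently obtained matching bounds for constant-step tail averaging, and showed that gradient noise deposited early in slow directions survives the burn-in. The same persistence drives our lower bounds. Lemma~\ref{lem:reduction} is the usual bias--variance decomposition of this literature. Measuring progress by the cumulative step size is also standard; see~\cite{fsl}.

\paragraph{Nonparametric rates.} Besides~\cite{meterez}, the closest work is that of Dieuleveut and Bach~\cite{db}. For polynomially decaying steps with uniform averaging, they obtain the optimal rate in the range corresponding to $a<b<2a$, under a slightly stronger source condition. The absence of a logarithm in that open range should be credited to them. Their horizon-free upper bounds stop improving with smoothness beyond it, and similar saturation appears in~\cite{guo,jahn}. Those guarantees concern particular schedules, whereas our lower bounds cover all schedules and all averages. With a known horizon, saturation can be avoided by tail averaging~\cite{mucke} or by decay~\cite{zhangopt,li}. The exponent $1-1/b$ is minimax~\cite{zhangopt}. For $b\le a$, a constant step with averaging is already anytime~\cite{zhangcbs}.

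\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{llclll}
\toprule
Schedule & Output & Horizon-free & Rate & Regime & Reference\\
\midrule
$t^{-(1-a/b)}$ & uniform average & yes & $N^{-(1-1/b)}$ & $a<b<2a$ & \cite{db}\\
$t^{-(1-a/b)}$ & tail average & yes & $N^{-(1-1/b)}\operatorname{polylog}N$ & $a<b\le 2a$ & \cite{meterez}\\
Power decay to zero & last iterate & no & $N^{-(1-1/b)}$ & $b>a$ & \cite{li}\\
\midrule
$t^{-1/2}$ & tail average & yes & $\Theta(N^{-\theta}\log N)$ & $b\ge 2a$ & Cor.~\ref{cor:poly}\\
Any stable schedule & any average & yes & $r_N$ attainable iff $\sum_N N^{-2}r_N^{-1/\theta}<\infty$ & $b\ge 2a$ & Cor.~\ref{cor:anytime}\\
Any real schedule & any linear merge & yes & never $O(N^{-\theta})$ & all $b$ & Thm.~\ref{thm:signed}\\
$t^{-(1-a/b)}$, weight decay & merged EMAs & yes & $N^{-(1-1/b)}$ & all $b\ge a$ & Thm.~\ref{thm:wd}\\
\bottomrule
\end{tabular}}
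\caption{Excess risk of SGD under power laws, with $\theta=1-1/(2a)$. Only constants are omitted. The results of~\cite{db,li} use the ellipsoid form of the source condition.}
\label{tab:rates}
\end{table}

\paragraph{The cost of an unknown horizon.} The last iterate cannot be optimal at all times, either for least squares~\cite{ge} or for Lipschitz convex problems~\cite{ks}. In both settings averaging repairs the loss, while here it does not. Li, Chen and Wang~\cite{frontier} describe time-uniform rates on smooth convex objectives through a summability condition. Like them, we build schedules that are constant on geometric epochs and account for the sum of squared steps.

\paragraph{Weight decay and merging.} The ingredients of Theorem~\ref{thm:wd} are known separately. Shrinkage of order $1/t$ appears in the online regularization paths of Tarr\`es and Yao~\cite{ty}. Karras et al.~\cite{karras} use power-function exponential moving averages (EMAs) and combine several of them linearly. Cancelling terms of a bias expansion is Richardson extrapolation, applied to averaging and to ridge regression in~\cite{bach}. We choose the weight decay so that this expansion terminates.

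\section{Theoretical Analysis}\label{sec:theory}

\paragraph{Setup and notation.} We use the model of~\cite{meterez}. The samples are independent, with $\x_t\sim\mathcal N(0,\HH)$ and $y_t=\x_t^\top\w^\star+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of $\x_t$ and $\sigma>0$. We work in the eigenbasis of $\HH$, whose eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ are summable. Put $\omega_k=\lambda_k(w_k^\star)^2$ and assume $0<\|\w^\star\|_\HH^2=\sum_k\omega_k<\infty$. SGD starts at $\w_0=0$ and follows
\begin{equation}\label{eq:sgd}
\w_t=\Big(1-\frac\beta t\Big)\w_{t-1}-\eta_t\,\x_t(\x_t^\top\w_{t-1}-y_t).
\end{equation}
There is no weight decay ($\beta=0$) except in Theorem~\ref{thm:wd}. We measure an output by $\cE(\hw)=\E\|\hw-\w^\star\|_\HH^2$, which is twice the excess risk of~\cite{meterez}. Write
\[
T_t=\sum_{j\le t}\eta_j,\qquad Q_t=\sum_{j\le t}\eta_j^2,\qquad
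\bw_{s:s+N}=\frac1N\sum_{t=s}^{s+N-1}\w_t,\qquad \bar\eta=\frac1{4\tr\HH}.
\]
The error of gradient flow at time $T$ is $\cF(T)=\sum_k\omega_ke^{-2\lambda_kT}$. Where stated, we assume the capacity and source conditions
\[
\text{(C)}\quad\lambda_k\eqsim k^{-a},\ a>1,\qquad\qquad
\text{(S)}\quad\omega_k\eqsim k^{-b},\ b>1,
\]
and we set $\theta=1-\frac1{2a}$. The symbols $\lesssim$ and $\eqsim$ hide constants that may depend on the regression problem and on fixed parameters such as $\eta$ and $\gamma$. They never hide logarithms. Proofs are in Appendix~\ref{app}.

\subsection{Main results}

We begin with tail averaging, for an arbitrary spectrum.

\begin{theorem}\label{thm:tail}
Let $0\le\eta_t\le\bar\eta$ for all $t$. Suppose that $s\eqsim N$ and that $\eta_t\eqsim\eta_s>0$ for $s/2<t<s+N$. Put $\tau=s\eta_s$ and
\[
\Psi(u)=\frac1N\sum_k\min\{1,\lambda_k\tau\}^2+Q_s\sum_k\lambda_k^2e^{-\lambda_ku}.
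\]
Then
\[
\cF(2T_{s+N})+c\,\sigma^2\,\Psi(4T_{s+N})\le\cE(\bw_{s:s+N})\le\cF(T_s)+C\big(\sigma^2+\|\w^\star\|_\HH^2\big)\Psi(c\tau),
\]
where $c,C>0$ depend only on the constants in the two hypotheses written with $\eqsim$.
\end{theorem}

For $\eta_t=\eta/t^\gamma$ with $\gamma<1/2$ we have $Q_s\eqsim\tau^2/N$. Hence $\Psi(c\tau)\lesssim k^\star/N+\eta^2N^{1-2\gamma}\sum_{k>k^\star}\lambda_k^2$ for \emph{every} cutoff $k^\star$. Compared with Theorem~1 of~\cite{meterez}, this removes the logarithm in the cutoff and the term linear in $\lambda_k$. For $\gamma\ge1/2$ the second part of $\Psi$, which records early noise, can dominate.

\begin{corollary}\label{cor:poly}
Assume \textup{(C)} and \textup{(S)}. Let $\eta_t=\eta/t^\gamma$ with $0<\eta\le\bar\eta$ and $0\le\gamma<1$. For $N\ge2$ and $s\eqsim N$,
\[
\cE(\bw_{s:s+N})\eqsim N^{-(1-\gamma)(b-1)/a}+
\begin{cases}
N^{-1+(1-\gamma)/a},&\gamma<1/2,\\
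N^{-\theta}\log N,&\gamma=1/2,\\
N^{-2\theta(1-\gamma)},&\gamma>1/2.
\end{cases}
\]
If $b<2a$, the choice $\gamma=\max\{0,1-a/b\}$ gives $\cE(\bw_{s:s+N})\eqsim N^{-(b-1)/\max\{a,b\}}$.
\end{corollary}

\paragraph{All schedules and all averages.} Corollary~\ref{cor:poly} shows that $1/\sqrt t$ does lose a logarithm, but another schedule or average might not. Call a deterministic sequence $\boldsymbol\eta=(\eta_t)_{t\ge1}$ \emph{stable} if $0\le\eta_t\le2/(3\lambda_1)$ for all $t$. This is exactly the range where $\E(1-\eta_tx_{t,1}^2)^2\le1$. Warm-up, cycles and re-warming are all allowed. Define
\[
\cE_N(\boldsymbol\eta)=\min\Big\{\cE\Big(\sum_{t=0}^N\alpha_t\w_t\Big):\ \alpha_t\ge0,\ \sum_t\alpha_t=1\Big\},
\qquad
\Env_N=\inf_{\boldsymbol\eta\text{ stable}}\cE_N(\boldsymbol\eta).
\]
The weights are deterministic, but they may depend on $N$ and on the problem. Thus $N\mapsto\cE_N(\boldsymbol\eta)$ is the best loss curve of one run, and it is nonincreasing. The envelope $\Env_N$ retunes the schedule for each $N$.

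A \emph{profile} is a nonincreasing sequence $r=(r_N)_{N\ge1}$ with values in $(0,\frac12\|\w^\star\|_\HH^2]\cup\{\infty\}$, not all infinite. The value $\infty$ means that nothing is required at that time. Let $G=\cF^{-1}$ be the time gradient flow needs to reach a given error, with $G(\infty)=0$. Set
\[
\cA(r)=\sup_{m\ge1}\Bigg(\sum_{N\le m}\frac{G(r_N)^2}{N^2}\Bigg)\Bigg(\sum_{N\ge m}\frac{r_N^{-1/\theta}}{N^2}\Bigg)^{2a-1},
\qquad
\cB(r)=\sup_{N\ge1}\frac{G(r_N)}N .
\]

\begin{theorem}\label{thm:curves}
Assume \textup{(C)}. There are $c,C>0$, depending only on $\HH$, $\sigma$ and an upper bound on $\|\w^\star\|_\HH$, such that the following hold for every profile $r$.
\begin{enumerate}
\item[(i)] If $\cA(r)\le c$ and $\cB(r)\le c$, then some schedule with $0\le\eta_t\le\bar\eta$ has $\cE_N(\boldsymbol\eta)\le2r_N$ for all $N$. Tail averages stored at the times $4,16,64,\dots$ achieve this.
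\item[(ii)] If some stable schedule has $\cE_N(\boldsymbol\eta)\le r_N/2$ for all $N$, then $\cA(r)\le C$ and $\cB(r)\le C$.
\end{enumerate}
Part \textup{(ii)} remains true under any deterministic batch-size schedule, with $N$ counting samples.
\end{theorem}

No source condition is needed. The quantity $\cB$ expresses the cap on the step size. In $\cA$, the first factor is the least $\sum_t\eta_t^2$ that the deadlines up to $m$ require. The reciprocal of the second factor is the most that the later deadlines tolerate. The criterion has the shape of Muckenhoupt's condition for weighted Hardy inequalities~\cite{muck}.

\begin{corollary}\label{cor:anytime}
Assume \textup{(C)} and \textup{(S)}. Then $\Env_N\eqsim N^{-(b-1)/\max\{a,b\}}$. If $b\ge2a$ and $r_N>0$ is nonincreasing with limit $0$, then a stable schedule with $\cE_N(\boldsymbol\eta)=O(r_N)$ exists if and only if
\[
\sum_{N\ge1}N^{-2}\,r_N^{-1/\theta}<\infty .
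\]
\end{corollary}

The envelope has the familiar order~\cite{zhangcbs,li}; the series test is the new statement. At $b=2a$ the envelope is $N^{-\theta}$, yet even $(\log N/N)^\theta$ is unattainable. The rate $(\ell(N)/N)^\theta$ is attainable for $\ell(t)=\log(t+16)\,(\log\log(t+16))^{1+\varepsilon}$ and any $\varepsilon>0$. Indeed, $\eta_t=\bar\eta/\sqrt{t\,\ell(t)}$ has bounded $Q_t$, so by Theorem~\ref{thm:tail} its tail averages have this rate. Since $\theta<1$, this schedule is strictly better than $1/\sqrt t$. For $b>2a$ the attainable rates are the same, although the envelope is polynomially smaller.

\paragraph{A range of horizons.} In practice one often knows the horizon within some factor. The obstruction is still present, so it is not an effect of the first few steps.

\begin{corollary}\label{cor:range}
Assume \textup{(C)} and \textup{(S)}. Uniformly over $1\le N_0\le N_1\le N_0^2$, with $L=N_1/N_0$,
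\[
\inf_{\boldsymbol\eta\textup{ stable}}\ \max_{N_0\le N\le N_1}\frac{\cE_N(\boldsymbol\eta)}{\Env_N}\eqsim
\begin{cases}
1,&b<2a,\\
(1+\log L)^{1-1/b},&b=2a,\\
L^{(1-\frac1b)(\frac1{2a}-\frac1b)},&b>2a.
\end{cases}
\]
\end{corollary}

\paragraph{Long steps and extrapolation.} Neither stability nor positivity of the weights is responsible for the failure to follow the envelope when $b\ge2a$.

\begin{theorem}\label{thm:signed}
Assume \textup{(C)}. For every deterministic real sequence $(\eta_t)$ and all deterministic real weights $\alpha_{N,t}$,
\[
N^{\theta}\,\cE\Big(\sum_{t=0}^N\alpha_{N,t}\w_t\Big)\longrightarrow\infty\qquad(N\to\infty).
\]
\end{theorem}

\paragraph{Weight decay.} Weight decay lets the run forget early noise in all directions. It introduces a bias, which we cancel by merging EMAs. For $b\ge a$ set
\begin{equation}\label{eq:params}
\delta=\frac ab,\qquad J=\Big\lfloor\frac b{2a}\Big\rfloor,\qquad\eta_t=\frac\eta{t^{1-\delta}},\qquad\beta=J\delta\le\frac12 .
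\end{equation}
Fix distinct numbers $f_0,\dots,f_J\ge2$ and maintain
\[
\bw_t^{(i)}=(1-1/t)^{f_i}\,\bw_{t-1}^{(i)}+\big(1-(1-1/t)^{f_i}\big)\w_t .
\]
Like the EMAs in the experiments of~\cite{meterez}, these have half-lives proportional to $t$. Let $h_0,\dots,h_J$ solve
\begin{equation}\label{eq:moments}
\sum_{i=0}^J\frac{h_if_i}{f_i-j\delta}=\mathbf 1\{j=0\},\qquad j=0,\dots,J .
\end{equation}
This is a nonsingular Cauchy system, and it does not involve $N$.

\begin{theorem}\label{thm:wd}
Assume \textup{(C)} and $\omega_k\lesssim k^{-b}$ with $b\ge a$. Run \eqref{eq:sgd} with the parameters \eqref{eq:params} and $0<\eta\le\bar\eta$. Then for all $N\ge1$,
\[
\cE\Big(\sum_{i=0}^Jh_i\bw_N^{(i)}\Big)\lesssim N^{-(1-1/b)} .
\]
If $b<2a+1$, the single average $\bw_N^{(0)}$ satisfies the same bound.
\end{theorem}

For $b<2a$ the method uses one EMA and no weight decay. At $b=2a$, the schedule $1/\sqrt t$ with shrinkage $1-\frac1{2t}$ and one EMA has no logarithmic loss. With $J+1$ averages the theorem reaches every $b<2a(J+1)$.

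\section{Discussion and Limitations}

\subsection{Limitations}

\paragraph{Theoretical limitations.} The lower bounds concern deterministic schedules and weights. They do not cover momentum, preconditioning or data-dependent steps. For signed weights we prove that the loss is unbounded but do not identify its order. We have not optimized constants.

\paragraph{Hyperparameters and scope.} As in~\cite{meterez}, the optimal schedules depend on the problem; in Theorem~\ref{thm:wd} they depend on the ratio $a/b$. Restarting a horizon-tuned method from zero at doubling times would also give the exponent of Theorem~\ref{thm:wd}. What that theorem adds is that one uninterrupted run with the original schedule suffices. We report no experiments and make no claim about language models.

\subsection{Conclusion}

In power-law regression, a fixed schedule with weight averaging can follow the horizon-tuned envelope up to a constant exactly when $b<2a$. Otherwise early and late deadlines conflict, and Theorem~\ref{thm:curves} describes every possible compromise up to constants. Weight decay of order $1/t$ with finitely many EMAs removes the conflict.

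\appendix
\section{Proofs of Section~\ref{sec:theory}}\label{app}

\paragraph{Helper lemmas.} We use $1-x\le e^{-x}$, and $1-x\ge e^{-2x}$ for $0\le x\le2/3$. We also use Hardy's inequality~\cite[Theorem 326]{hlp}: for nonnegative $x_t$,
\[
\sum_{N\ge1}\Big(\frac1N\sum_{t\le N}x_t\Big)^2\le4\sum_{t\ge1}x_t^2 .
\]

\begin{lemma}\label{lem:sums}
Under \textup{(C)}, for all $u>0$,
\[
\sum_k\lambda_k^2e^{-\lambda_ku}\lesssim u^{-2\theta},\qquad\sum_k\min\{1,\lambda_ku\}^2\lesssim u^{1/a}.
\]
If \textup{(S)} also holds, then $\cF(u)\lesssim u^{-(b-1)/a}$. The three reverse inequalities hold when $u$ is bounded away from $0$.
\end{lemma}

\begin{proof}
The claims are immediate for bounded $u$. For large $u$, split each sum at $k=u^{1/a}$. Above this index $\lambda_ku\lesssim1$, so the three tails are comparable to the tails of $\sum k^{-2a}$, $u^2\sum k^{-2a}$ and $\sum k^{-b}$. These have the stated orders. Below this index, bound the minimum by $1$ and the exponentials by a constant times $(k^a/u)^P$, with $P$ large and fixed. The resulting sums have the same orders.
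\end{proof}

Since $\cF(T)\ge e^{-2\lambda_1T}\|\w^\star\|_\HH^2$, every $0<\rho\le\frac12\|\w^\star\|_\HH^2$ satisfies
\begin{equation}\label{eq:G}
G(\rho)\ge\frac{\log2}{2\lambda_1},\qquad\text{and under (C) and (S),}\qquad G(\rho)\eqsim\rho^{-a/(b-1)} .
\end{equation}

\begin{lemma}\label{lem:reduction}
Let $0\le\beta\le1/2$, let the $\eta_t$ be real, and let $\hw=\sum_{t=0}^M\alpha_t\w_t$ with real weights summing to $1$. Define $e_0(\lambda)=1$ and
\begin{gather*}
e_t(\lambda)=\Big(1-\frac\beta t-\eta_t\lambda\Big)e_{t-1}(\lambda)+\frac\beta t,\qquad
p_j(\lambda)=\sum_{t=j}^M\alpha_t\prod_{i=j+1}^t\Big(1-\frac\beta i-\eta_i\lambda\Big),\\
\kappa_j(\lambda)=\eta_j\lambda\,p_j(\lambda),\qquad V(\lambda)=\sum_{j=1}^M\kappa_j(\lambda)^2,\\
\bias=\sum_k\omega_k\Big(\sum_t\alpha_te_t(\lambda_k)\Big)^2,\qquad\variance=\sum_kV(\lambda_k).
\end{gather*}
Then $\cE(\hw)\ge\bias+\sigma^2\,\variance$. If $0\le\eta_t\le\bar\eta$ for all $t$, then also
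\[
\cE(\hw)\le\bias+\big(2\sigma^2+4\|\w^\star\|_\HH^2\big)\variance .
\]
When $\beta=0$ we have $\bias=\sum_k\omega_kp_0(\lambda_k)^2$.
\end{lemma}

\begin{proof}
Put $\mathbf u_t=\w_t-\w^\star$ and $\boldsymbol\xi_t=\epsilon_t\x_t+(\HH-\x_t\x_t^\top)\mathbf u_{t-1}$. Then
\[
\mathbf u_t=\big((1-\beta/t)\mathbf I-\eta_t\HH\big)\mathbf u_{t-1}-(\beta/t)\w^\star+\eta_t\boldsymbol\xi_t ,
\]
so $\hw-\w^\star=-\sum_t\alpha_te_t(\HH)\w^\star+\sum_j\eta_jp_j(\HH)\boldsymbol\xi_j$. The $\boldsymbol\xi_j$ are martingale differences, and therefore
\begin{equation}\label{eq:exact}
\cE(\hw)=\bias+\sum_k\sum_j\kappa_j(\lambda_k)^2\,\frac{\E\xi_{j,k}^2}{\lambda_k}.
\end{equation}
Gaussian fourth moments give $\E\xi_{j,k}^2/\lambda_k=\sigma^2+\cE(\w_{j-1})+\lambda_k\E u_{j-1,k}^2$. This lies between $\sigma^2$ and $\sigma^2+2\cE(\w_{j-1})$, which proves the lower bound.

Now let $0\le\eta_t\le\bar\eta$. For $0<\lambda\le\lambda_1$ we have $0\le1-\beta/i-\eta_i\lambda\le1-\eta_i\lambda$ and $0\le e_t\le1$. Telescoping gives $\sum_{j\le t}\eta_j\lambda\prod_{i=j+1}^t(1-\eta_i\lambda)\le1$. Applying \eqref{eq:exact} to the single iterate $\w_t$ yields
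\[
\cE(\w_t)\le\|\w^\star\|_\HH^2+\bar\eta\tr(\HH)\Big(\sigma^2+2\max_{j<t}\cE(\w_j)\Big).
\]
By induction, $\cE(\w_t)\le2\|\w^\star\|_\HH^2+\sigma^2/2$. Substituting in \eqref{eq:exact} proves the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail} and Corollary~\ref{cor:poly}}

Apply Lemma~\ref{lem:reduction} with $\alpha_t=1/N$ for $s\le t<s+N$.

\paragraph{Bias bound.} We have $e^{-2\lambda T_{s+N}}\le p_0(\lambda)\le e^{-\lambda T_s}$, so $\cF(2T_{s+N})\le\bias\le\cF(T_s)$.

\paragraph{Variance upper bound.} For $j\le s/2$, each product in $p_j$ contains all indices in $(s/2,s]$, so $p_j^2\le e^{-c\lambda\tau}$. These $j$ contribute at most $Q_s\lambda^2e^{-c\lambda\tau}$ to $V(\lambda)$. For $s/2<j<s+N$,
\[
p_j\le\frac1N\sum_{i=0}^{N-1}e^{-c\lambda\eta_si}\lesssim\min\Big\{1,\frac1{\lambda\tau}\Big\}.
\]
Hence $\kappa_j\lesssim N^{-1}\min\{1,\lambda\tau\}$, and there are $O(N)$ such $j$. Thus $\variance\lesssim\Psi(c\tau)$.

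\paragraph{Variance lower bound.} For $j\le s$ we have $p_j\ge e^{-2\lambda T_{s+N}}$, so $V(\lambda)\ge Q_s\lambda^2e^{-4\lambda T_{s+N}}$. For $s\le j\le s+N/2$,
\[
p_j\ge\frac1N\sum_{0\le i<N/2}e^{-C\lambda\eta_si}\gtrsim\min\Big\{1,\frac1{\lambda\tau}\Big\},
\]
so also $V(\lambda)\gtrsim N^{-1}\min\{1,\lambda\tau\}^2$. Averaging the two bounds completes the proof of the theorem.

\paragraph{Power laws.} We have $Q_s\gtrsim s\eta_s^2\eqsim\tau^2/N$ and $2-2\theta=1/a$, so $\tau^{1/a}/N\lesssim Q_s\tau^{-2\theta}$. Under (C), Lemma~\ref{lem:sums} therefore gives
\begin{equation}\label{eq:upper}
\cE(\bw_{s:s+N})\le\cF(T_s)+C'Q_s\tau^{-2\theta}.
\end{equation}
For $\eta_t=\eta/t^\gamma$ we have $\tau\eqsim T_s\eqsim T_{s+N}\eqsim N^{1-\gamma}$. By Lemma~\ref{lem:sums}, both sides of Theorem~\ref{thm:tail} are then of order $\tau^{-(b-1)/a}+Q_s\tau^{-2\theta}$. Finally, $Q_s$ is of order $N^{1-2\gamma}$, $\log N$ or $1$ in the three cases of the corollary. \qed

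\subsection{Proof of Theorem~\ref{thm:curves}}

Write $U_m=\sum_{N\le m}G(r_N)^2/N^2$ and $W_m=\sum_{N\ge m}r_N^{-1/\theta}/N^2$, so that $\cA=\sup_mU_mW_m^{2a-1}$. No constant below depends on the profile or the schedule.

\paragraph{Necessity: where the weights lie.} Suppose $\cE_N(\boldsymbol\eta)\le r_N/2$ for all $N$. Take $N$ with $r_N<\infty$ and optimal weights for it. Let $\pi$ be their mass on $\{t:T_t\le G(r_N)/2\}$. All terms of $p_0$ are nonnegative, so $p_0(\lambda)\ge\pi e^{-\lambda G(r_N)}$ and $\bias\ge\pi^2r_N$. Thus $\pi\le1/\sqrt2$, and
\begin{equation}\label{eq:mass}
\text{mass at least $1/4$ lies on times $t\le N$ with $T_t>G(r_N)/2$.}
\end{equation}
In particular $G(r_N)\le2T_N\le4N/(3\lambda_1)$, which bounds $\cB$.

\paragraph{Necessity: early deadlines.} Fix $m$ with $r_m<\infty$; otherwise $U_m=0$. Let $t^\star$ be the first time with $T_t>G(r_m)/2$, and put $q=Q_{t^\star}>0$. For $N\le m$ we have both $G(r_N)\le2T_N$ and $G(r_N)\le G(r_m)\le2T_{t^\star}$. Hardy's inequality, applied to the schedule truncated at $t^\star$, gives
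\begin{equation}\label{eq:early}
U_m\le4\sum_{N\ge1}\frac{T_{\min\{N,t^\star\}}^2}{N^2}\le16\,q .
\end{equation}

\paragraph{Necessity: late deadlines.} Let $N\ge m$ and take optimal weights for $N$. Partition $[t^\star,N]$ into the nonempty sets among
\[
I_\ell=\{t\in[t^\star,N]:2^\ell\le T_t<2^{\ell+1}\},\qquad\ell\in\mathbb Z .
\]
Let $t_\ell=\min I_\ell$ and let $\pi_\ell$ be the mass of $I_\ell$. By \eqref{eq:mass}, $\sum_\ell\pi_\ell\ge1/4$. By \eqref{eq:G}, $2^\ell\gtrsim1$ for these sets.

For $j\le t_\ell$, the times in $I_\ell$ contribute at least $\pi_\ell e^{-2^{\ell+2}\lambda}$ to $p_j(\lambda)$. All contributions are nonnegative, so $p_j^2$ is at least the sum of their squares. Lemmas~\ref{lem:reduction} and~\ref{lem:sums} give
\begin{equation}\label{eq:blocks}
r_N\gtrsim\sum_\ell\pi_\ell^2Q_{t_\ell}\sum_k\lambda_k^2e^{-2^{\ell+3}\lambda_k}\gtrsim\sum_\ell\pi_\ell^2Q_{t_\ell}4^{-\theta\ell}.
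\end{equation}
By Cauchy--Schwarz, $1/r_N\lesssim\sum_\ell4^{\theta\ell}/Q_{t_\ell}$.

Fix $\nu$ with $1<\nu<1/\theta$ and define
\[
Z_N=2\sqrt N\sum_{j\le N}\frac{\sqrt j\,\eta_j^2}{\max\{Q_j,q\}^\nu}.
\]
For $t^\star\le t\le N$, Cauchy--Schwarz gives $T_t^2\le2\sqrt t\sum_{j\le t}\sqrt j\,\eta_j^2\le Z_NQ_t^\nu$. Hence $Q_{t_\ell}\ge\max\{q,(4^\ell/Z_N)^{1/\nu}\}$, and
\[
\frac1{r_N}\lesssim\sum_{\ell\in\mathbb Z}4^{\theta\ell}\min\Big\{\frac1q,\Big(\frac{Z_N}{4^\ell}\Big)^{1/\nu}\Big\}\lesssim\frac{(Z_Nq^\nu)^\theta}q .
\]
The last step sums two geometric series that meet at $4^\ell=Z_Nq^\nu$; both converge because $0<\theta<1/\nu$. Therefore $r_N^{-1/\theta}\lesssim q^{\nu-1/\theta}Z_N$. Since $\sum_{N\ge j}N^{-3/2}\le3/\sqrt j$,
\[
\sum_{N\ge1}\frac{Z_N}{N^2}\le6\sum_{j\ge1}\frac{Q_j-Q_{j-1}}{\max\{Q_j,q\}^\nu}\le6\Big(q^{1-\nu}+\int_q^\infty x^{-\nu}\,dx\Big)\lesssim q^{1-\nu}.
\]
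It follows that $W_m\lesssim q^{1-1/\theta}=q^{-1/(2a-1)}$. With \eqref{eq:early}, this gives $U_mW_m^{2a-1}\lesssim1$ and proves (ii).

\paragraph{Batches.} An update with batch size $B$ and step $\eta$ contracts the mean by $1-\eta\lambda$. In the lower bound of Lemma~\ref{lem:reduction}, its factor $\eta^2$ becomes $\eta^2/B$. Assign the step $\eta/B$ to each of its $B$ samples, and define $T_t$ and $Q_t$ from this sequence. At the end of a batch these equal the sums of $\eta$ and of $\eta^2/B$ over completed updates. The weights are supported on such times. Take $t^\star$ to be the first such time with $T_t>G(r_m)/2$, and restrict each $I_\ell$ to such times. Then \eqref{eq:mass} and \eqref{eq:blocks} hold as before. The other steps involve only the numerical sequence and are unchanged.

\paragraph{Sufficiency: allocating the squared steps.} Suppose $\cA,\cB\le c$. For $j\ge0$ set
\[
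\rho_j=r_{4^{j+2}},\qquad u_j=4^{-j}G(\rho_j)^2,\qquad v_j=4^{-j}\rho_j^{-1/\theta},\qquad X_j=\sum_{i\ge j}v_i .
\]
By monotonicity of $r$, $u_i$ is at most a constant times the sum of $G(r_N)^2/N^2$ over $4^{i+2}\le N<2\cdot4^{i+2}$. Likewise $v_i$ is at most a constant times the sum of $r_N^{-1/\theta}/N^2$ over $2\cdot4^{i+2}\le N<4^{i+3}$. Since $U_m>0$ for large $m$, the series $W_m$ converges, and so $0<X_j<\infty$. Taking $m=2\cdot4^{j+2}$ gives
\[
\sum_{i\le j}u_i\le C_1\cA\,X_j^{1-2a}.
\]
Also, since $v_i=X_i-X_{i+1}$,
\[
\sum_{i\le j}v_iX_i^{-2a}\le\int_{X_j}^\infty x^{-2a}\,dx+X_j^{1-2a}\le2X_j^{1-2a}.
\]
Let $K\ge1$ be a constant, fixed below. Choose $\varepsilon>0$ with $2K\varepsilon^{1/\theta}\le\varepsilon/2$, and then $c$ with $KC_1c\le\varepsilon/2$. Define $\hat\tau_j\ge0$ and $\hat q_j$ by
\[
\hat\tau_j^2=K4^j\big(u_j+\varepsilon^{1/\theta}v_jX_j^{-2a}\big),\qquad\hat q_j=\sum_{i\le j}4^{-i}\hat\tau_i^2 .
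\]
The two preceding bounds give $\hat q_j\le\varepsilon X_j^{1-2a}$. If $\rho_j<\infty$, then $\hat\tau_j^{2\theta}\ge K^\theta\varepsilon X_j^{1-2a}/\rho_j$, because $2a\theta=2a-1$. Hence
\begin{equation}\label{eq:alloc}
\hat\tau_j\ge G(\rho_j),\qquad\hat q_j\,\hat\tau_j^{-2\theta}\le K^{-\theta}\rho_j .
\end{equation}

\paragraph{Sufficiency: the schedule.} Put $\tau_j=\min\{\hat\tau_j,\bar\eta4^j\}$. Let $\eta_1=0$, and let $\eta_t=4^{-j}\tau_j$ for $4^j<t\le4^{j+1}$. Fix $j$ with $\rho_j<\infty$ and put $s=2\cdot4^j$. If $\tau_j=\hat\tau_j$, then $Q_s\tau_j^{-2\theta}\le3\hat q_j\hat\tau_j^{-2\theta}$. Otherwise $Q_s\le s\bar\eta^2=2\cdot4^{-j}\tau_j^2$, and
\[
Q_s\tau_j^{-2\theta}\le2\cdot4^{-j}\tau_j^{1/a}\le2\cdot4^{-j}\hat\tau_j^{1/a}\le2\hat q_j\hat\tau_j^{-2\theta}.
\]
If $16c\le\bar\eta$, then $G(\rho_j)\le4^{j+2}\cB\le\bar\eta4^j$, so $T_s\ge\tau_j\ge G(\rho_j)$. The steps are constant on $(s/2,2s)$. Thus \eqref{eq:upper} and \eqref{eq:alloc} give
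\[
\cE(\bw_{s:2s})\le\rho_j+C_2K^{-\theta}\rho_j ,
\]
where $C_2$ does not depend on $K$. Fix $K$ with $C_2K^{-\theta}\le1$.

For $4^{j+1}\le N<4^{j+2}$, either $r_N=\infty$, or $\rho_j\le r_N<\infty$ and the average $\bw_{s:2s}$ is available with error at most $2r_N$. For $N<4$, \eqref{eq:G} and $\cB\le c$ force $r_N=\infty$ once $c$ is small. This proves (i). \qed

\subsection{Proofs of Corollaries~\ref{cor:anytime} and~\ref{cor:range}}

\paragraph{The envelope.} Let $r_N=\rho$ for $N\ge n$, and $r_N=\infty$ before. By \eqref{eq:G},
\[
\cA\eqsim\big(n\rho^{b/(b-1)}\big)^{-2a},\qquad\cB\eqsim\big(n\rho^{a/(b-1)}\big)^{-1},
\]
where $m=2n$ attains the supremum up to a constant. Take $\rho$ to be a large or a small multiple of $n^{-(b-1)/\max\{a,b\}}$. Since $\cE_N(\boldsymbol\eta)$ is nonincreasing, the two parts of Theorem~\ref{thm:curves} give the order of $\Env_n$ for large $n$. The finitely many other values are positive and finite by monotonicity.

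\paragraph{The series test.} Suppose $\cE_N(\boldsymbol\eta)\le Kr_N$. For large $n$, the sequence equal to $2Kr_N$ for $N\ge n$ and to $\infty$ before is a profile with $U_n>0$. Part (ii) gives $W_n<\infty$.

Conversely, suppose the series converges, and use the profile equal to $r_N$ for $N\ge n$ and to $\infty$ before. As $b\ge2a$, \eqref{eq:G} gives $G(r_N)^2\lesssim r_N^{-1/\theta}$. Hence $\cA\lesssim W_n^{2a}$ and $\cB^2\lesssim W_n$. Both tend to $0$ as $n\to\infty$, so part (i) applies. \qed

\paragraph{A range of horizons.} The ratio is always at least $1$. For $b<2a$ it is bounded by Corollary~\ref{cor:poly}, and for bounded $N_0$ it is bounded trivially. So let $b\ge2a$ and let $N_0$ be large. Consider $r_N=\rho\min\{N,N_1\}^{-(1-1/b)}$ for $N\ge N_0$, with $r_N=\infty$ before. Whenever this is a profile, $\cB\lesssim\rho^{-a/(b-1)}$, and for $m\ge N_0$,
\[
U_m\eqsim\rho^{-2a/(b-1)}\sum_{N_0\le N\le m}\frac{\min\{N,N_1\}^{2a/b}}{N^2},\qquad
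W_m=\rho^{-1/\theta}\sum_{N\ge m}\frac{\min\{N,N_1\}^{(1-1/b)/\theta}}{N^2}.
\]
If $b=2a$, both sums are $O(1+\log L)$, and both have this order at $m=\lceil2\sqrt{N_0N_1}\rceil$. If $b>2a$, they are $O(N_0^{2a/b-1})$ and $O(N_1^{(1-1/b)/\theta-1})$, and both have these orders at $m=2N_0$. Consequently
\[
\cA\eqsim\rho^{-2ab/(b-1)}\cdot
\begin{cases}(1+\log L)^{2a},&b=2a,\\ L^{1-2a/b},&b>2a.\end{cases}
\]
In both cases $\cA\eqsim(P/\rho)^{2ab/(b-1)}$, where $P\ge1$ is the claimed value of the ratio. Since $L\le N_0$, we have $PN_0^{-(1-1/b)}\to0$ uniformly as $N_0\to\infty$. So $r$ is a profile when $\rho$ is a fixed multiple of $P$ and $N_0$ is large. A large multiple gives the upper bound by part (i). A small multiple gives the lower bound by part (ii), because a bound on $\cE_{N_1}$ extends to all later $N$. \qed

\subsection{Proof of Theorem~\ref{thm:signed}}

Deleting zero steps only makes iterates available earlier. If finitely many steps remain, we can append nonzero ones and give them weight zero. So assume $\eta_t\ne0$ for all $t$. Since $\w_0=0$, we may choose $\alpha_{N,0}$ so that the weights sum to $1$.

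Suppose the error is $O(N^{-\theta})$ along a subsequence. We take all limits along it and drop $N$ from the notation. By Lemma~\ref{lem:reduction}, $\bias\to0$ and $\sum_kV(\lambda_k)\lesssim N^{-\theta}$. Put $S_j=\sum_{t\ge j}\alpha_t$. From
\begin{equation}\label{eq:backward}
p_{j-1}(\lambda)=\alpha_{j-1}+(1-\eta_j\lambda)p_j(\lambda),\qquad p_N(\lambda)=\alpha_N,
\end{equation}
we obtain
\begin{equation}\label{eq:S}
S_j-p_j(\lambda)=\sum_{i>j}\kappa_i(\lambda),\qquad\text{and hence}\qquad(S_j-p_j(\lambda))^2\le NV(\lambda).
\end{equation}
Pick $k$ with $\omega_k>0$. The bias forces $p_0(\lambda_k)\to0$, and the variance forces $p_j(\lambda_k)\to0$ for each fixed $j\ge1$. By \eqref{eq:backward}, $\alpha_j\to0$ and thus $S_j\to1$ for each fixed $j$.

\paragraph{The steps are square summable.} Fix $m$. For large $N$ and all $1\le j\le m$, \eqref{eq:S} gives $1/4\le S_j^2\le2p_j^2+2NV$. Multiplying by $\eta_j^2\lambda^2$ and summing over $j\le m$ yields
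\[
V(\lambda)\ge\frac{Q_m\lambda^2}{8(1+NQ_m\lambda^2)}.
\]
This is at least $1/(16N)$ when $\lambda\ge(NQ_m)^{-1/2}$. The number of such eigenvalues is of order $(NQ_m)^{1/(2a)}$. So $\variance\gtrsim Q_m^{1/(2a)}N^{-\theta}$ for large $N$, with a constant independent of $m$. Hence $\sup_mQ_m<\infty$. Cauchy--Schwarz, applied after discarding finitely many steps, now gives
\begin{equation}\label{eq:short}
\sum_{t\le N}|\eta_t|=o(\sqrt N).
\end{equation}

\paragraph{Square-summable steps are too short.} By (C), there is $D>1$ such that $[x,Dx]$ contains at least a constant times $x^{-1/a}$ eigenvalues for all small $x$. Fix $K\ge1$. For large $N$, averaging over two such intervals gives eigenvalues
\[
\lambda\in\Big[\frac K{\sqrt N},\frac{DK}{\sqrt N}\Big],\qquad\mu\in\Big[\frac{3DK}{\sqrt N},\frac{3D^2K}{\sqrt N}\Big],\qquad\text{with}\quad V(\lambda),V(\mu)\lesssim\frac{K^{1/a}}N .
\]
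The constant does not depend on $K$. Since $V(\lambda)\ge\eta_1^2\lambda^2p_1(\lambda)^2$, and likewise for $\mu$, we get $p_1(\lambda)^2,p_1(\mu)^2\lesssim K^{1/a-2}$. Fix $K$ so large that $|p_1(\lambda)|,|p_1(\mu)|\le1/4$.

Subtracting the recursions \eqref{eq:backward} at $\mu$ and at $\lambda$ and unrolling gives
\[
p_1(\mu)-p_1(\lambda)=\Big(1-\frac\mu\lambda\Big)\sum_{j=2}^N\kappa_j(\lambda)\prod_{i=2}^{j-1}(1-\eta_i\mu).
\]
By \eqref{eq:short}, the products tend to $1$ uniformly in $j$. Moreover $\sum_j|\kappa_j(\lambda)|\le\sqrt{NV(\lambda)}=O(1)$ and $3\le\mu/\lambda\le3D^2$. By \eqref{eq:S}, the right side equals $(1-\mu/\lambda)(S_1-p_1(\lambda))+o(1)$. Its absolute value is at least $3/2-o(1)$, while that of the left side is at most $1/2$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:wd}}

The weight of $\w_t$ in $\bw_N^{(i)}$ is $(t^{f_i}-(t-1)^{f_i})/N^{f_i}$. So the merged output has weights $\alpha_0=0$ and
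\[
\alpha_t=\int_{t-1}^t\psi(u)\,du,\qquad\psi(u)=\sum_i\frac{h_if_iu^{f_i-1}}{N^{f_i}} .
\]
Since $f_i\ge2$, we have $|\psi(u)|\lesssim u/N^2$ on $[0,N]$ and $|\alpha_t|\lesssim t/N^2$. By \eqref{eq:moments}, the weights sum to $1$ and $\int_0^Nu^{-j\delta}\psi(u)\,du=0$ for $1\le j\le J$. For these $j$ we have $j\delta\le1/2$ and $|\lceil u\rceil^{-j\delta}-u^{-j\delta}|\le u^{-j\delta-1}$. Hence
\begin{equation}\label{eq:cancel}
\Big|\sum_{t=1}^N\alpha_tt^{-j\delta}\Big|\lesssim N^{-1-j\delta},\qquad1\le j\le J .
\end{equation}
Fix an eigenvalue $\lambda$ and put $z(t)=\eta\lambda t^\delta$, so that $\eta_t\lambda=z(t)/t$. The constants below do not depend on $\lambda$. We bound the two terms of Lemma~\ref{lem:reduction}.

\paragraph{Bias bound.} Let $g(t)=\sum_{j=1}^Jd_jz(t)^{-j}$, where $d_1=\beta$ and $d_{j+1}=(j\delta-\beta)d_j$. The choice $\beta=J\delta$ gives $d_{J+1}=0$. Comparing coefficients then shows that
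\begin{equation}\label{eq:ode}
t\,g'(t)=\beta-(\beta+z(t))\,g(t).
\end{equation}
For $J=0$ this holds with $g=0$. Let $t_\lambda=\lceil(2/(\eta\lambda))^{1/\delta}\rceil$, so that $z(t)\ge2$ for $t\ge t_\lambda$. We claim that $\Delta_t=e_t(\lambda)-g(t)$ satisfies
\begin{equation}\label{eq:Delta}
|\Delta_t|\lesssim t_\lambda/t\qquad\text{for all }t\ge1 .
\end{equation}
For $t\le t_\lambda$, this follows from $0\le e_t\le1$ and $|g(t)|\lesssim(t_\lambda/t)^{J\delta}$. For $t>t_\lambda$, the recursion for $e_t$ and \eqref{eq:ode} give
\[
\Delta_t=\Big(1-\frac{\beta+z(t)}t\Big)\Delta_{t-1}+\big[g(t-1)-g(t)+g'(t)\big]+\frac{\beta+z(t)}t\big[g(t)-g(t-1)\big].
\]
On $[t-1,t]$ we have $|g'|\lesssim1/(t\,z(t))$ and $|g''|\lesssim1/t^2$. The multiplier of $\Delta_{t-1}$ lies in $[0,1-2/t]$. Therefore $|\Delta_t|\le(1-2/t)|\Delta_{t-1}|+C_3/t^2$. Since
\[
\frac{1-2/t}{t-1}\le\frac1t-\frac1{t^2},
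\]
a bound $|\Delta_t|\le K/t$ with $K\ge C_3$ propagates by induction from $t=t_\lambda$. We may take $K\eqsim t_\lambda$, which proves \eqref{eq:Delta}.

If $t_\lambda\le N$, then $z(N)\ge2$, and \eqref{eq:cancel} gives $|\sum_t\alpha_tg(t)|\lesssim1/N$. Also $\sum_t|\alpha_t\Delta_t|\lesssim t_\lambda/N$ by \eqref{eq:Delta}. If $t_\lambda>N$, we use $|\sum_t\alpha_te_t|\le\sum_t|\alpha_t|\lesssim1$. Because $t_{\lambda_k}\eqsim k^b$,
\[
\bias\lesssim\sum_kk^{-b}\min\{1,k^b/N\}^2\lesssim N^{-(1-1/b)}.
\]

\paragraph{Variance bound.} For $1\le j\le t\le N$,
\[
0\le\prod_{i=j+1}^t\Big(1-\frac\beta i-\eta_i\lambda\Big)\lesssim\Big(\frac jt\Big)^\beta e^{-\lambda\eta_N(t-j)},\qquad
|\alpha_t|\Big(\frac jt\Big)^\beta\lesssim\frac1N\Big(\frac jN\Big)^\beta .
\]
Summing over $t$ gives $|p_j(\lambda)|\lesssim(j/N)^\beta\min\{1,1/z(N)\}$, and so
\[
|\kappa_j(\lambda)|\lesssim\frac1N\Big(\frac jN\Big)^{\beta+\delta-1}\min\{1,z(N)\}.
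\]
The definition of $J$ gives $\beta+\delta=(J+1)\delta>1/2$. Hence $V(\lambda)\lesssim N^{-1}\min\{1,\eta\lambda N^\delta\}^2$. By Lemma~\ref{lem:sums}, $\variance\lesssim N^{\delta/a-1}=N^{-(1-1/b)}$. This proves the first claim.

\paragraph{A single average.} If $b<2a$, then $J=0$ and $h_0=1$, so there is nothing more to prove. If $2a\le b<2a+1$, then $J=1$ and $g=\beta/z$. The weights of $\bw_N^{(0)}$ satisfy all the bounds above except \eqref{eq:cancel}. In its place we have $|\sum_t\alpha_tg(t)|\lesssim1/z(N)$. The additional bias is at most a constant times
\[
\sum_{k:\,t_{\lambda_k}\le N}k^{-b}\,k^{2a}N^{-2a/b}\lesssim N^{-(1-1/b)},
\]
since $2a-b>-1$. \qed

\end{document}
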